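\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Second-Order Cost of Exact Fixed-Width Kaplan--Meier Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(G\) be the limit of \(n\) times Greenwood's variance estimator at a fixed
time \(t\), and let \(z\) be the upper \(\alpha/2\) normal quantile. The normal
approximation suggests that \(n_d=z^2G/d^2\) subjects give a \((1-\alpha)\)
interval of half-width \(d\) for the survival probability \(S(t)\). We ask how
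many are needed when \(G\) is unknown and coverage must be guaranteed.

We construct a randomized sequential interval of half-width \(d\) that misses
\(S(t)\) with probability at most \(\alpha/2\) on each side. This holds for every
\(d>0\), under i.i.d.\ sampling with independent censoring, whenever a subject
has positive probability of being seen to survive \(t\). Ties are allowed.

If \(S(t)<1\), the expected sample size is \(n_d+O(1)\) as \(d\to0\). If also the
Kaplan--Meier influence function is nonlattice, as it is when the failure and
censoring densities are positive on a common interval before \(t\), the expected
sample size is \(n_d+R+o(1)\). The constant \(R\) is explicit. It involves the
variance of Greenwood's estimator, its covariance with the Kaplan--Meier
estimator, and two censoring integrals, and it can be negative.

In the local minimax sense, no sequential procedure with the same two one-sided
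guarantees has a constant smaller than \(R\).
\end{abstract}

\section{Introduction}

Suppose that \(S(t)\) is to be estimated from right-censored data to within
\(\pm d\). Write \(\widehat S_n\) for the Kaplan--Meier estimator
\cite{km}, \(\widehat G_n\) for Greenwood's estimator of its variance
\cite{greenwood}, and \(G\) for the limit of \(n\widehat G_n\). The usual planning
formula is
\[
n_d=\frac{z^2G}{d^2},\qquad z=\Phi^{-1}(1-\alpha/2).
\]
Since \(G\) depends on the unknown failure and censoring distributions, the
sample size has to be chosen from the data, and the sampling error of
\(\widehat G_n\) then affects the coverage.

Rodenkirchen \cite{rod} obtained the joint limit law of
\((\widehat S_n,n\widehat G_n)\) in a continuous-time model. This supplies the
asymptotic variance \(v_G\) of \(n\widehat G_n\) and its asymptotic covariance
\(c_{SG}\) with \(\widehat S_n\). Our question is what these fluctuations cost,
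counted in subjects, if the interval must keep its level for all
distributions.

For normal data the question is classical. Stein's two-stage interval
\cite{stein} has guaranteed coverage but is not efficient. Simons \cite{simons}
proved that a sequential rule can guarantee coverage with a bounded expected
excess over the sample size for known variance. Second-order expansions were
given by Woodroofe \cite{wood77} and, for three-stage rules, by Hall
\cite{hall}. Without a parametric model, the rule of Chow and Robbins \cite{cr}
is efficient to first order and has the right coverage in the limit; see also
\cite{cs}. Expansions for randomly stopped averages \cite{aw} and for coverage
averaged over a prior \cite{wood86} refine such limits, but do not guarantee
coverage at a given \(d\). For a binomial proportion, guaranteed coverage with
first-order optimality is obtained in \cite{chen}, and an exact pivot in
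\cite{huber}. For censored data, the beta product intervals \cite{fbp} address
small-sample coverage at a fixed sample size. We know of no earlier
nonparametric counterpart of Simons' theorem.

Theorem~\ref{thm:upper} provides one. It gives a randomized procedure
\((N,\widetilde S)\) with
\begin{equation}\label{eq:valid}
\Pr\{\widetilde S-d>S(t)\}\le\frac\alpha2,
\qquad
\Pr\{\widetilde S+d<S(t)\}\le\frac\alpha2
\end{equation}
for every \(d>0\), under independent censoring and positivity at \(t\). We call
such an interval \emph{exact}. If \(S(t)<1\), then \(EN-n_d\) stays bounded as
\(d\to0\). Under a nonlattice condition,
\[
EN=n_d+R+o(1),
\]
where
\begin{equation}\label{eq:R}
\boxed{
R=\frac{3z^2+5}{6}\,v-\frac{4z^2+5}{9}\,\gamma^2+w_1-(z^2+3)w_2-\frac{3z^2+7}{6}.
}
\end{equation}
Here \(v=v_G/G^2\) and \(\gamma=c_{SG}/G^{3/2}\), while \(w_1,w_2\) are the
censoring integrals in \eqref{eq:coef}. Theorem~\ref{thm:lower} shows that no
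sequential procedure satisfying \eqref{eq:valid} can improve on \(R\) throughout a
neighborhood of any distribution. In this sense the minimal expected sample size
is determined to within \(o(1)\) subjects.

The constant can be negative. With exponential failure and censoring times of
equal rate, \(\alpha=0.05\) and \(S(t)=1/2\), it is about \(-4.0\). For small
\(d\), the exact interval then uses on average four subjects fewer than the
planning formula prescribes for known \(G\).

The main technical task is to control both tail probabilities to order
\(o(1/n_d)\), uniformly and after a data-dependent choice of \(N\). We first show,
without computing any coefficient, that the moment generating function of the
error is close to a Gaussian one times a polynomial, on both the real and the
imaginary axis. A change of measure then identifies the polynomial on the real
axis. Section~2 collects the derivatives that this needs, Section~3 proves the
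expansion, and Section~4 derives exactness and optimality.

\section{Setup, Assumptions, and the Greenwood Functional}
\subsection{Setup and Notation}

Fix \(t>0\) and \(\alpha\in(0,1)\). A subject with failure time \(T\) and censoring
time \(C\) yields \(Z=(X,\Delta)\), where \(X=\min(T,C)\) and
\(\Delta=\mathbf 1\{T\le C\}\). We merge all observations with \(X>t\), or with
\(X=t\) and \(\Delta=0\), into one point \(\ast\), the \emph{survivors}. The other
points are \emph{failures} or \emph{censorings}. Order them by time, with a failure
before a censoring at the same time, and put \(\ast\) last.

For a law \(Q\) on this ordered space, write \(Qf=\int f\,dQ\) and
\[
y_Q(x)=Q\{x'\succeq x\},\qquad y_Q^+(x)=Q\{x'\succ x\},\qquad p(Q)=Q\{\ast\}.
\]
Suppose \(p(Q)>0\). Let \(dh_Q\) and \(dh^c_Q\) be the restrictions of
\(Q(dx)/\{y_Q(x)y_Q^+(x)\}\) to the failures and to the censorings. Let \(h_Q(x)\)
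be the \(dh_Q\)-mass of \(\{x'\preceq x\}\), and \(h(Q)=h_Q(\ast)\). Define
\begin{gather*}
S(Q)=\exp\Bigl\{-\int_{\text{failures}}\int_0^1
\frac{ds}{s\,y_Q(x)+(1-s)y_Q^+(x)}\,Q(dx)\Bigr\},\\
G(Q)=S(Q)^2h(Q),\qquad
\psi_Q(x)=S(Q)\Bigl\{h_Q(x)-\frac{\mathbf 1\{x\text{ is a failure}\}}{y_Q^+(x)}\Bigr\}.
\end{gather*}
At the empirical law of \(n\) subjects, \(S(Q)=\widehat S_n\) and
\(G(Q)=n\widehat G_n\), with or without ties. The function \(\psi_Q\) is the
influence function of \(S\). It satisfies \(Q\psi_Q=0\), \(Q\psi_Q^2=G(Q)\) and
\(|\psi_Q|\le1/p(Q)\). If \(G(Q)>0\), put
\begin{equation}\label{eq:coef}
\begin{gathered}
v(Q)=\frac{Q\psi_Q^4}{G(Q)^2}-1,\qquad
\gamma(Q)=\frac{Q\psi_Q^3}{G(Q)^{3/2}},\\
w_j(Q)=\int\Bigl\{1-\frac{h_Q(x)}{h(Q)}\Bigr\}^j\,dh^c_Q(x),\qquad j=1,2,
\end{gathered}
\end{equation}
and define \(R(Q)\) by \eqref{eq:R}. Lemma~\ref{lem:geometry} and
Appendix~\ref{app:closed} show that these \(v\) and \(\gamma\) are the quantities
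described in the Introduction.

Let \(P\) be the law of \(Z\). An omitted argument always means \(P\). We use the
Kolmogorov distance \(\|Q-P\|\), the largest difference in the mass given to the
failures, or to the censorings, of an order interval. On \(\{p>0,G>0\}\) the
functionals \(S\), \(G\) and \(R\) are continuous for this distance, and so is
\(Qe^{i\omega\psi_Q}\), locally uniformly in \(\omega\). Indeed, all integrands
converge uniformly and have bounded variation on the failures and on the
censorings, so integration by parts applies.

\subsection{Regularity Conditions}
\begin{enumerate}\setlength{\itemsep}{2pt}
\item[(A1)] \textbf{Sampling.} The pairs \((T_i,C_i)\) are i.i.d., and \(T_i\) is
independent of \(C_i\).
\item[(A2)] \textbf{Positivity.} \(p=\Pr(T>t,\ C\ge t)>0\).
\item[(A3)] \textbf{Nondegeneracy.} \(S(t)<1\), or equivalently \(G>0\).
\item[(A4)] \textbf{Nonlattice condition.} \(|Pe^{i\omega\psi_P}|<1\) for all
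\(\omega\ne0\).
\end{enumerate}
Under (A1) and (A2), \(S(P)=S(t)\). Every finitely supported law with \(p>0\)
arises in this way. Condition (A4) holds if \(T\) and \(C\) have densities that
are positive on a common subinterval of \((0,t)\), because \(\psi_P\) is then
strictly increasing on the censorings in that subinterval.

A \emph{procedure} is a stopping time \(N\) together with an estimate
\(\widetilde S\) computed from \(Z_1,\dots,Z_N\). Both may use independent
randomization.

\subsection{Derivatives of the Kaplan--Meier and Greenwood Functionals}

Let \(P\) have finite support, with \(p>0\) and \(G>0\). For a functional \(\Theta\),
put \(\tr\Theta''=\int\Theta_P''(\delta_x-P,\delta_x-P)\,P(dx)\). We use the
standardized quantities
\begin{gather*}
\psi=\psi_P/\sqrt G,\qquad \chi=\psi^2-1,\qquad
\phi(x)=G_P'(\delta_x-P)/G,\\
\psi_2(x,x')=S_P''(\delta_x-P,\delta_{x'}-P)/\sqrt G.
\end{gather*}
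The kernel \(\psi_2\) also acts as an operator on \(L^2(P)\). Norms of kernels are
those of \(L^2(P\otimes P)\).

\begin{lemma}[Derivative identities]\label{lem:geometry}
\leavevmode
\begin{enumerate}
\item[(a)] \(\tr S''=0\) and \(\tr G''=-2G\).
\item[(b)] \(P\phi^2=v\), \(P\phi\psi=\gamma\), \(\psi_2\psi=(\phi-\chi)/2\),
\(P(\phi\cdot\psi_2\psi)=w_2\), and \(\|\psi_2\|^2=2w_1\).
\item[(c)] Along \(Q=(1+\eta\psi)P\), we have \(S(Q)=S+\eta\sqrt G\) and
\begin{align*}
G(Q)/G&=1+\gamma\eta-(1+w_2)\eta^2+O(\eta^3),\\
Q\psi_Q^3/G^{3/2}&=\gamma+(v-2-3w_2)\eta+O(\eta^2).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
List the support as \(x_1\prec\dots\prec x_M=\ast\). For \(j<M\), let
\(q_j=P\{x_j\}/y_P(x_j)\), \(y_j^+=y_P^+(x_j)\), and
\[
e_j(x)=\mathbf 1\{x=x_j\}-q_j\mathbf 1\{x\succeq x_j\}.
\]
These hazard scores form an orthogonal basis of the centered functions
(cf.\ \cite{ej}), with \(Pe_j^2=q_jy_j^+\). Let \(\mathcal F\) and \(\mathcal C\) be the spans of
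those at failures and at censorings, with projections \(\Pi_F\) and \(\Pi_C\). Then
\(\psi_P=-S\sum e_j/y_j^+\), summed over failures, so \(\psi\in\mathcal F\).

The probability of an observation is a product of two factors, one linear in
the failure distribution and one linear in the censoring distribution. Nearby
laws are therefore \(Q=(1+f)(1+g)P\), where \(f\in\mathcal F\) changes only the
first distribution and \(g\in\mathcal C\) only the second. Since \(S\) is linear in
the first,
\[
S\{(1+f)(1+g)P\}=S+\sqrt G\,P\psi f.
\]
Differentiate twice. The form \(\psi_2\) vanishes on \(\mathcal F\times\mathcal F\)
and on \(\mathcal C\times\mathcal C\), and equals \(-P\psi fg\) on
\(\mathcal F\times\mathcal C\). Hence \(\tr S''=0\) and \(\psi_2\psi=-\Pi_C\chi\).

At \(Q\), the failure scores are \(f'/(1+f)\) with \(f'\in\mathcal F\), and their span
contains \(\psi_Q\). Thus
\[
G(Q)/G=\sup_{f'\in\mathcal F}\Bigl\{2P\psi f'-P\Bigl(f'^2\,\frac{1+g}{1+f}\Bigr)\Bigr\}.
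\]
Expanding the inverse of this quadratic form gives, up to third-order terms,
\begin{equation}\label{eq:Gexp}
\begin{aligned}
G\{(1+f)P\}/G&=1+P\chi f-(P\psi f)^2-\|\Pi_C(\psi f)\|^2,\\
G\{(1+g)P\}/G&=1-P\chi g+\|\Pi_F(\psi g)\|^2.
\end{aligned}
\end{equation}
So \(\phi=\Pi_F\chi-\Pi_C\chi\), which proves the first three identities in (b).
Sum the quadratic terms of \eqref{eq:Gexp} over orthonormal bases of
\(\mathcal F\) and \(\mathcal C\). Both projection terms sum to
\(\sum_{f,g}(P\psi fg)^2\) and cancel, leaving \(\tr G''=-2G\).

The mean of a product of three \(e_j\) vanishes unless the largest index is
repeated, and \(Pe_j^2e_l=-q_lPe_j^2\) for \(l<j\). For a failure \(x_j\) and a
censoring \(x_l\), this gives
\[
P\psi_Pe_je_l=Sq_jq_l\mathbf 1\{l<j\},\qquad
P\psi_P^2e_l=-S^2q_l\{h-h_P(x_l)\}.
\]
The masses of \(dh_P\) and \(dh_P^c\) are the numbers \(q_j/y_j^+\). Squaring,
normalizing and summing yields \(\|\psi_2\|^2=2w_1\) and
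\(\|\Pi_C\chi\|^2=w_2\). This completes (b), and \eqref{eq:Gexp} gives the expansion
of \(G\) in (c). The formula for \(S\) extends by analyticity to all \(\eta\) with
\(1+\eta\psi>0\). Finally, the derivative of \(\psi_Q/\sqrt G\) at \(\eta=0\) is
\(\psi_2\psi-1\). That of \(Q\psi_Q^3/G^{3/2}\) is therefore
\(P\psi^4+3P\psi^2(\psi_2\psi-1)=v-2-3w_2\).
\end{proof}

\section{Second-Order Theory of a Three-Stage Estimator}\label{sec:core}

\subsection{Preliminary Results}

Let \(\mathcal P_K=\{Q:p(Q)\ge1/K,\ G(Q)\ge1/K\}\), and fix an integer \(K\ge2\).
Throughout this section, \(P\in\mathcal P_{4K}\) has finite support and \(d\to0\).
All bounds are uniform in \(P\), with constants depending on \(K\) and \(\alpha\)
but \emph{not on the number of support points}. Section~\ref{sec:exact} passes
to general laws. Put
\[
\sigma=d/z,\qquad L=\log(1/\sigma),\qquad n=n_d=G/\sigma^2,\qquad \eps=n^{-1/2}.
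\]
We write \(O_q\) and \(o_q\) for bounds in every \(L^q\), \(q<\infty\). The symbols
\(\tO\) and \(\tO_q\) also allow a fixed power of \(L\). A quantity is
\emph{negligible} if it is \(O(\sigma^j)\) for every \(j\), and an event is negligible
if its probability is.

Call a functional \emph{smooth} if, for each \(j\ge0\), its \(j\)th derivative is
uniformly bounded on directions of total variation at most one. The functionals
below, including \(Q\mapsto\psi_Q(x)\), are built from integrals against \(Q\) and
infinitely differentiable functions of them. By the chain rule they are smooth on
\(\mathcal P_{16K}\). We extend them to all laws by a smooth cutoff in
\((p(Q),G(Q))\) that equals one on \(\mathcal P_{8K}\). In particular, the remainders
in Lemma~\ref{lem:geometry}(c) are uniform.

\begin{lemma}[Dimension-free Taylor expansion]\label{lem:taylor}
Let \(\Theta\) be smooth, and let \(Q\) be the empirical law of \(m\) observations from
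any finitely supported \(P\).
\begin{enumerate}
\item[(a)] The remainder after the Taylor polynomial of \(\Theta(Q)\) at \(P\) of
degree \(j-1\) is \(O_q(m^{-j/2})\).
\item[(b)] \(E\Theta(Q)=\Theta(P)+\tr\Theta''/(2m)+O(m^{-2})\).
\item[(c)] \(\Pr\{|\Theta(Q)-\Theta(P)|>xm^{-1/2}\}\le Ce^{-cx^2}\) for \(x>0\).
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:taylor}.

We now define the \emph{core procedure}. Let \(U\) be uniform on \((0,1)\), and let
\(\xi\) have density proportional to \(\{\sin(x/6)/x\}^6\). Both are independent of
everything else. The variable \(\xi\) is symmetric with finite fourth moment, and
its characteristic function vanishes outside \([-1,1]\). Write \(v_0=E\xi^2\).

\medskip\noindent\textbf{Pilot.}
Observe \(m_0=\lceil L^6\rceil\) subjects, with empirical law \(Q_0\). Let \(\Omega\) be
the largest \(j\in\{1,\dots,K\}\) such that
\begin{equation}\label{eq:test}
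|Q_0e^{i\omega\psi_{Q_0}}|\le1-1/K\qquad\text{for }p(Q_0)/4\le\omega\le2j.
\end{equation}
If there is no such \(j\), let \(\Omega=p(Q_0)/8\). Put
\[
m=\Bigl\lfloor\Bigl(1-\frac1L\Bigr)\frac{G(Q_0)}{\sigma^2}\Bigr\rfloor,\qquad
\tau=\frac{v_0}{G(Q_0)\Omega^2},\qquad
k=R(Q_0)+\tau+\frac1K.
\]

\noindent\textbf{Main stage.}
Observe \(m\) new subjects, and let \(Q\) be the empirical law of these alone. Put
\[
\nu(Q)=G(Q)/\sigma^2+1+k,\qquad N=\lfloor\nu(Q)+U\rfloor .
\]

\noindent\textbf{Final stage.}
Continue until \(N\) subjects have been observed in all. With
\(\sum'\) denoting the sum over the pilot and the final stage, report
\begin{gather*}
\widetilde S=\bar S+\frac{\sigma^2\xi}{G(Q_0)\Omega},\qquad
\bar S=S(Q)+\frac1N\sum\nolimits'\psi_Q(Z_i)+\sigma^2b(Q),\\
b(Q)=\frac{z^2+2}{3}\,\frac{\gamma(Q)}{\sqrt{G(Q)}}.
\end{gather*}
If \(Q_0\) or \(Q\) is outside \(\mathcal P_{8K}\), or if \(N\le m+m_0\), stop at once and
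report \(\widetilde S=\bar S=0\). Then \(N\) denotes the number observed so far, and
\(k=\tau=0\) if the stop occurs at the pilot. Thus \(N\le C\sigma^{-2}\) and
\(|\bar S|+|k|+\tau\le C\) always.

\medskip
Call the pilot \emph{good} if \(p(Q_0)\), \(G(Q_0)\) and \(R(Q_0)\) are within
\(L^{-2}\) of their values at \(P\), and \(Q_0e^{i\omega\psi_{Q_0}}\) is within
\(1/(4K)\) of its value at \(P\) for all \(|\omega|\le2K\). Let \(\mathcal G\) be the
event that the pilot is good and that:
\begin{itemize}\setlength{\itemsep}{0pt}
\item \(p(Q)\), \(S(Q)\), \(G(Q)\), \(P\psi_Q\) and \(P\psi_Q^2\) are within \(L\eps\) of
their values at \(Q=P\);
\item \(|Pe^{i\omega\psi_Q}-Pe^{i\omega\psi_P}|\le1/(4K)\) for all \(|\omega|\le2K\).
\end{itemize}
By Lemma~\ref{lem:taylor}(c), with a finite grid of frequencies,
\(\mathcal G^c\) is negligible, also conditionally on any good pilot. On
\(\mathcal G\), for small \(d\), there is no premature stop and
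\begin{equation}\label{eq:sizes}
m/n=1-L^{-1}+O(L^{-2}),\qquad N-m-m_0=\{1+o(1)\}\,n/L.
\end{equation}
We write \(\zeta=Q-P\) and \(D=(\bar S-S)/\sigma\).

\subsection{Mean Sample Size and Bias}

\begin{lemma}[First moments]\label{lem:means}
For the core procedure,
\[
EN=n+Ek+o(1),\qquad
E\bar S=S+\frac{z^2-1}{3}\,\frac{\sigma^2\gamma}{\sqrt G}+\tO(\eps^4).
\]
\end{lemma}

\begin{proof}
Condition on a good pilot. The rounding error \(N-\nu(Q)\) has mean zero given
\(Q\). Lemmas~\ref{lem:geometry}(a) and~\ref{lem:taylor}(b) show that \(N\) has
conditional mean \(n-n/m+1+k+o(1)\), and \eqref{eq:sizes} gives the first claim.

Averaging over the final stage and over \(U\) gives, on \(\mathcal G\),
\[
S(Q)+\sigma^2b(Q)+\Bigl\{1-\frac m{\nu(Q)}\Bigr\}P\psi_Q
+\frac{m_0}{\nu(Q)}(Q_0-P)\psi_Q+O(\eps^4)
\]
for the mean of \(\bar S\). Now average over \(Q\), using Lemma~\ref{lem:taylor}(b).
Since \(\tr S''=0\), the first two terms have mean \(S+\sigma^2b+O(\eps^4)\).

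As a functional of \(Q\), \(P\psi_Q\) vanishes at \(P\) and has derivatives \(-S_P'\) and
\(-2S_P''\) there. Only the product of the first derivatives therefore contributes
to the trace of the third term. By \(P\phi\psi=\gamma\), its mean is
\[
-\frac{G^{3/2}\gamma}{\sigma^2\nu(P)^2}+O(\eps^4)
=-\frac{\sigma^2\gamma}{\sqrt G}+O(\eps^4).
\]
The fourth term has mean \(m_0(Q_0-P)\psi_P/n+\tO(\eps^4)\). Its leading part does
not involve \(m\) and has mean zero over the pilot. Adding the terms proves the
second claim.
\end{proof}

\subsection{The Moment Generating Function}

For the rest of this section, \(P\in\mathcal P_{2K}\). Put
\(M(u)=E(e^{uD};\mathcal G)\). On \(\mathcal G\), the mean of \(D\) given the first two
stages and \(U\) is \(O(L)\). Hoeffding's lemma for the final stage gives
\(E(e^{2|D|};\mathcal G)\le\sigma^{-C}\). Removing a negligible event thus changes
\(M(u)\) negligibly when \(|\operatorname{Re}u|\le1\).

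\begin{lemma}[Polynomial form]\label{lem:form}
There is a polynomial \(\Pi\), depending on \(d\) and \(P\) but of bounded degree, such
that
\[
M(u)=e^{u^2/2}\,\Pi(u)+\tO(\eps^3)
\qquad\text{for }u\in[-1,1]\cup i[-L^2,L^2].
\]
For the same \(u\), the conditional version of \(M(u)\) given any good pilot is
\(e^{u^2/2}+\tO(\eps)\).
\end{lemma}

\begin{proof}
Condition on a good pilot. Given also \(Q\) and \(U\), the mean of \(e^{uD}\) on
\(\mathcal G\) is the exponential of
\begin{equation}\label{eq:exponent}
\frac u\sigma\Bigl\{S(Q)-S+\sigma^2b(Q)+\frac{m_0}NQ_0\psi_Q\Bigr\}
+(N-m-m_0)\log Pe^{u\psi_Q/(\sigma N)}.
\end{equation}
Since \(u/(\sigma N)=\tO(\eps)\), expanding the logarithm to fourth order in \(u\)
leaves an error \(\tO(\eps^3)\). On \(\mathcal G\), the first and second derivatives of
the resulting expression in \(N\) are \(\tO(\eps^2)\) and \(\tO(\eps^4)\). The rounding
error is centered, so after averaging over \(U\) we may replace \(N\) by \(\nu(Q)\), with
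relative error \(\tO(\eps^4)\).

The coefficients of \(u,\dots,u^4\) are now smooth functionals of \(Q\), multiplied by
at most \(C/\sigma\). By Lemma~\ref{lem:taylor}(a), \eqref{eq:exponent} becomes
\begin{equation}\label{eq:leading}
u\eps\sum_{\text{main}}\psi(Z_i)+\frac{u^2}2\Bigl(1-\frac mn\Bigr)+\Xi+\tO_q(\eps^3).
\end{equation}
Here \(\Xi\) is a polynomial of degree four in \(u\). Its coefficients are
\(\tO_q(\eps)\), and each is a polynomial of degree three in \(\zeta\) with kernels
bounded by \(C/\sigma\). The exponential of the first two terms of \eqref{eq:leading}
is \(O_q(1)\) for the stated \(u\), and its mean is \(e^{u^2/2}+\tO(\eps)\). This proves
the last assertion. It also allows us to replace \(e^\Xi\) by
\(1+\Xi+\Xi^2/2\) and to drop the restriction to \(\mathcal G\), at a cost
\(\tO(\eps^3)\).

Each coefficient \(V\) of this polynomial in \(u\) is a polynomial of degree at most six
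in \(\zeta\). It is therefore a \(U\)-statistic of degree six in the main sample, with a
kernel \(V'\) bounded by \(C\sigma^{-2}\). By symmetry, for independent \(Z_i'\sim P\),
\[
E\bigl\{Ve^{u\eps\sum_{\text{main}}\psi(Z_i)}\bigr\}
=(Pe^{u\eps\psi})^{m-6}\,
E\bigl\{V'(Z_1',\dots,Z_6')\,e^{u\eps\sum_{i\le6}\psi(Z_i')}\bigr\}.
\]
The first factor is \(e^{mu^2/(2n)}\exp\{\tO(\eps)\}\). Expand this last exponential,
and the second factor, in powers of \(u\) to a sufficiently high fixed order. The
right side becomes \(e^{mu^2/(2n)}\) times a polynomial, up to an error that is
\(O(\eps^3)\) after multiplication by any fixed power of \(L\). Combining with
\eqref{eq:leading} and averaging over good pilots proves the lemma.
\end{proof}

It remains to identify \(\Pi\), and for this real arguments suffice.

\begin{lemma}[The coefficients]\label{lem:coefficients}
Uniformly for \(u\in[-1,1]\),
\[
\log M(u)=\frac{u^2}2+\eps\Bigl(\kappa_1u+\frac{\kappa_3u^3}6\Bigr)
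+\eps^2\Bigl(\frac{\kappa_2u^2}2+\frac{\kappa_4u^4}{24}\Bigr)+o(\eps^2),
\]
where
\begin{gather*}
\kappa_1=\tfrac13(z^2-1)\gamma,\qquad \kappa_3=-2\gamma,\qquad
\kappa_4=16\gamma^2+12w_2-2v+10,\\
\kappa_2=\tfrac23(z^2-1)(v-2-3w_2-2\gamma^2)+w_1-2w_2+v+\gamma^2-Ek.
\end{gather*}
\end{lemma}

\begin{proof}
Let \(P_u=(1+u\eps\psi)P\), which lies in \(\mathcal P_{4K}\) for small \(d\). Put
\[
\ell=\sum_{i\le N}\log\{1+u\eps\psi(Z_i)\},\qquad Y=uD-\ell,
\]
so that \(M(u)=E_u(e^Y;\mathcal G)\). Because \(N\le C\sigma^{-2}\), the likelihood
ratio and its reciprocal have bounded moments of every order. Hence \(O_q\) and
\(o_q\) bounds, and negligible events, are the same under \(P\) and \(P_u\).

\emph{The mean of \(Y\).} The laws of the pilot under \(P\) and \(P_u\) differ by
\(O(m_0\eps)\) in total variation, so \(E_uk=Ek+o(1)\). Apply Lemma~\ref{lem:means} at
\(P_u\) and then Lemma~\ref{lem:geometry}(c):
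\begin{align*}
E_uD&=u+\tfrac13(z^2-1)\bigl\{\eps\gamma+\eps^2u(v-2-3w_2-2\gamma^2)\bigr\}+o(\eps^2),\\
\eps^2E_uN&=1+\eps\gamma u+\eps^2\{Ek-(1+w_2)u^2\}+o(\eps^2).
\end{align*}
By Wald's identity, \(E_u\ell\) is \(E_uN\) times
\[
P_u\log(1+u\eps\psi)=\eps^2\Bigl\{\frac{u^2}2-\frac{\eps\gamma u^3}6
+\frac{\eps^2(v+1)u^4}{12}+O(\eps^3)\Bigr\}.
\]
Therefore
\begin{equation}\label{eq:Eell}
E_u\ell=\frac{u^2}2+\frac{\eps\gamma u^3}3
+\eps^2\Bigl\{\frac{u^2Ek}2+u^4\Bigl(\frac{v+1}{12}-\frac{\gamma^2}6-\frac{1+w_2}2\Bigr)\Bigr\}
+o(\eps^2).
\end{equation}

\emph{The variance of \(Y\).} Put \(W=\sqrt n\,\zeta\) and
\(\Sigma=\sum_{i\le N}\psi(Z_i)\). Write \(\psi_Q/\sqrt G=\psi-\zeta\psi+\rho_Q\).
Lemma~\ref{lem:taylor}(a) gives \(\rho_Q(x)=O_q(\eps)\) uniformly in \(x\), and
\(P\rho_Q=O_q(\eps^2)\). By \eqref{eq:sizes} and the Marcinkiewicz--Zygmund
inequality for the final stage,
\[
\sum\nolimits'\rho_Q(Z_i)=O_q(L^{-1/2}+m_0\eps)=o_q(1).
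\]
In the same way, \(\eps\sum_{i\le N}f(Z_i)=Wf+o_q(1)\) for bounded centered \(f\).
Also \(N/n=1+\eps W\phi+O_q(\eps^2)\). Expanding \(S(Q)\) to second order now gives
\begin{align*}
D&=\frac{\sqrt n}N\Sigma+\frac\eps2\psi_2(W,W)+\sigma b+o_q(\eps)\\
 &=\eps\Sigma+\frac\eps2A(W,W)+\sigma b+o_q(\eps),
\qquad A=\psi_2-\psi\otimes\phi-\phi\otimes\psi,\\
\ell&=u\eps\Sigma-\frac{u^2}2\{1+\eps W(\phi+\chi)\}+\frac{\eps\gamma u^3}3+o_q(\eps).
\end{align*}
Write \(W=u\psi P+W'\), where \(W'=\sqrt n(Q-P_u)\). By Lemma~\ref{lem:geometry}(b),
\(A\psi=-(\phi+\chi)/2-\gamma\psi\). The terms in \(W'(\phi+\chi)\) therefore cancel,
leaving
\[
Y=\frac{u^2}2+\eps\Bigl\{\frac u2A(W',W')-u^2\gamma\,W'\psi+c_u\Bigr\}+o_q(\eps),
\]
with \(c_u\) a bounded constant. Given a good pilot, \(W'\) is under \(P_u\) a centered
empirical process multiplied by \((n/m)^{1/2}=1+o(1)\), and the kernels are bounded.
Hence
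\begin{equation}\label{eq:varY}
\Var_uY=\eps^2\Bigl(\frac{u^2}2\|A\|^2+u^4\gamma^2\Bigr)+o(\eps^2).
\end{equation}
Lemma~\ref{lem:geometry}(b) also gives \(\|A\|^2=2w_1-4w_2+2v+2\gamma^2\).

Since \(Y-u^2/2=O_q(\eps)\), the event \(\{|Y-u^2/2|>1\}\) is negligible. Removing it
and expanding the exponential yields
\[
\log M(u)=uE_uD-E_u\ell+\tfrac12\Var_uY+o(\eps^2).
\]
Substitution of \(E_uD\), \eqref{eq:Eell} and \eqref{eq:varY} completes the proof.
\end{proof}

\subsection{Tail Probabilities}

\begin{theorem}[Expansion for the core procedure]\label{thm:core}
Uniformly over finitely supported \(P\in\mathcal P_{2K}\),
\[
EN=n+R+E\tau+\frac1K+o(1),
\]
and each of \(\Pr(\widetilde S-d>S)\) and \(\Pr(\widetilde S+d<S)\) equals
\[
\frac\alpha2-\frac{z\varphi(z)}{2Kn}+o(1/n),
\]
where \(\varphi\) is the standard normal density. Given any good pilot, each of these
probabilities is \(\alpha/2+o(1)\).
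\end{theorem}

\begin{proof}
We have \(Ek=R+E\tau+1/K+o(1)\), so Lemma~\ref{lem:means} gives the first claim.

Exponentiate the expansion in Lemma~\ref{lem:coefficients} and keep terms through
\(\eps^2\). This gives \(e^{u^2/2}\Pi^*(u)\) for a polynomial \(\Pi^*\). By
Lemma~\ref{lem:form}, \(\Pi-\Pi^*\) is \(o(\eps^2)\) on \([-1,1]\). Since its degree is
bounded, all its coefficients are \(o(\eps^2)\). Evaluation at zero shows that its
constant coefficient is \(\tO(\eps^3)\).

Let \(D'=(\widetilde S-S)/\sigma\). Given a good pilot, the term in \(\xi\) multiplies the
characteristic function of \(D\) by
\[
1-\frac{u^2\eps^2}2\,\frac{\tau G}{G(Q_0)}+\tO(\eps^4),\qquad |u|\le L^2.
\]
By the last assertion of Lemma~\ref{lem:form}, its effect is to replace \(\kappa_2\) by
\(\kappa_2+E\tau+o(1)\), up to an error \(\tO(\eps^3)\). Write
\(\kappa_2'=\kappa_2+E\tau\).

Next let \(|u|>L^2\), and work on \(\mathcal G\) with \(\omega=u/(\sigma N)\). If
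\(|\omega|>2\Omega\), the factor coming from \(\xi\) is zero. If \(|\omega|\le p/2\), use
\(|\psi_Q|\le2/p\) and the inequality \(1-\cos x\ge x^2/3\) on \([-2,2]\) to get
\(|Pe^{i\omega\psi_Q}|\le e^{-c\omega^2}\). If \(p/2<|\omega|\le2\Omega\), then
\eqref{eq:test} was passed and \(|Pe^{i\omega\psi_Q}|\le1-1/(2K)\), which gives the same
bound. By \eqref{eq:sizes}, the final stage contributes a factor of modulus at most
\(e^{-cu^2/L}\). Thus \(Ee^{iuD'}\) is negligible, uniformly for \(|u|>L^2\).

Apply Esseen's smoothing inequality \cite[Section~XVI.3]{feller} with cutoff
\(\sigma^{-3}\). For \(|u|\le\sigma^3\), use \(E|D'|=O(1)\), which follows from the
expansion of \(D\) above. We obtain, with Hermite polynomials \(H_j\) evaluated at \(x\),
\begin{multline*}
\Pr(D'>x)=1-\Phi(x)+\eps\varphi(x)\Bigl(\kappa_1+\frac{\kappa_3}6H_2\Bigr)\\
+\eps^2\varphi(x)\Bigl\{\frac{\kappa_2'+\kappa_1^2}2H_1
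+\Bigl(\frac{\kappa_4}{24}+\frac{\kappa_1\kappa_3}6\Bigr)H_3
+\frac{\kappa_3^2}{72}H_5\Bigr\}+o(\eps^2),
\end{multline*}
uniformly in \(x\). At \(x=\pm z\), the term of order \(\eps\) vanishes. Both tail
probabilities therefore equal
\[
\frac\alpha2+\frac{z\varphi(z)}{2n}
\Bigl\{\kappa_2'+\frac{z^2-3}{12}\kappa_4-\frac{2z^2-5}{18}\kappa_3^2\Bigr\}+o(1/n).
\]
Inserting the \(\kappa_j\) shows that the expression in braces is
\(R+E\tau-Ek=-1/K+o(1)\). The conditional statement follows from the last assertion of
Lemma~\ref{lem:form}.
\end{proof}

\section{From the Expansion to Exact and Optimal Intervals}
\subsection{Exact Coverage at Bounded Cost}\label{sec: exact-heading}\label{sec:exact}

We need a crude procedure for the laws that Theorem~\ref{thm:core} does not cover.
The following one is a sequential form of Efron's redistribution to the right
\cite{efron}.

\begin{lemma}[A reserve procedure]\label{lem:reserve}
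Under \textup{(A1)} and \textup{(A2)}, there is a procedure with both error
probabilities at most \(\alpha/4\) and with
\(EN\le p^{-1}\lceil\log(4/\alpha)/(2d^2)\rceil\).
\end{lemma}

\begin{proof}
Call the first subject the leader. While the leader is censored at some \(s<t\), draw
subjects until one has \(X>s\), and make it the leader. By independence, its failure
time has the law of \(T\) given \(T>s\). This is also the conditional law of the old
leader's failure time. The probability that the leader has \(T>t\) thus remains
\(S(t)\).

The process ends at the first survivor at the latest, so it uses at most \(1/p\)
subjects on average. The final leader reveals whether \(T>t\). Average
\(\lceil\log(4/\alpha)/(2d^2)\rceil\) independent outcomes and apply Hoeffding's
inequality.
\end{proof}

\begin{theorem}[Exact intervals with bounded excess]\label{thm:upper}
There is a family of randomized procedures \((N_d,\widetilde S_d)\), \(d>0\), depending
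only on \(t\) and \(\alpha\), with the following properties.
\begin{enumerate}
\item[(a)] Under \textup{(A1)} and \textup{(A2)}, \eqref{eq:valid} holds and
\(EN_d<\infty\) for every \(d>0\).
\item[(b)] Under \textup{(A1)--(A3)},
\[
R\le\liminf_{d\to0}(EN_d-n_d)\le\limsup_{d\to0}(EN_d-n_d)\le R+\frac{64v_0}{p^2G},
\]
and sampling ends after three stages with probability tending to one.
\item[(c)] Under \textup{(A1)--(A4)}, \(EN_d=n_d+R+o(1)\). More generally,
\(E_{P_d}N_d-n_d(P_d)\to R(P)\) whenever \(\|P_d-P\|\to0\).
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed \(K\), define the \emph{guarded procedure} as follows. Take the pilot. If
\(Q_0\in\mathcal P_K\), complete the core procedure. Otherwise run the reserve procedure
on new subjects. On either side, the error probability is at most
\begin{equation}\label{eq:guard}
\Pr(\text{the core errs on that side},\ Q_0\in\mathcal P_K)
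+\frac\alpha4\Pr(Q_0\notin\mathcal P_K).
\end{equation}

\emph{Finite support.} If \(P\notin\mathcal P_{2K}\), the event
\(\{Q_0\in\mathcal P_K\}\) is uniformly negligible. This follows from
Lemma~\ref{lem:taylor}(c), applied to \(p\) and to the cut-off version of \(G\). So
\eqref{eq:guard} is below \(\alpha/2\) for small \(d\).

If \(P\in\mathcal P_{2K}\), the core's conditional error exceeds \(\alpha/4\) on every good
pilot, for small \(d\). Hence \eqref{eq:guard} is at most the core's unconditional error
plus a negligible term. By Theorem~\ref{thm:core}, it is again below \(\alpha/2\) for
small \(d\), uniformly in \(P\).

On \(\mathcal P_{3K/4}\) the reserve procedure is used with negligible probability. There,
\[
EN-n_d=R+E\tau+1/K+o(1),\qquad 0\le E\tau\le\frac{64v_0}{p^2G}+o(1).
\]
Suppose in addition that \(j\le K\) and
\begin{equation}\label{eq:nonlattice}
\sup_{p/8\le\omega\le2j}|Pe^{i\omega\psi_P}|<1-2/K.
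\end{equation}
Then every good pilot has \(\Omega\ge j\), and \(E\tau\le v_0/(j^2G)+o(1)\).

\emph{General laws.} Partition \([0,t]\) into finitely many points and open intervals,
with each open interval having \(X\)-probability at most \(1/l\). Move the observations
in each open interval to its midpoint, keeping their type. The resulting laws \(P_l\)
converge to \(P\) in Kolmogorov distance.

For fixed \(d\), the core uses a bounded number of subjects and depends only on their
types and their order, including ties. These are unchanged unless two subjects fall in
the same open interval, an event whose probability tends to zero as \(l\to\infty\).
Since \(S(P_l)\to S(P)\) and errors are defined by strict inequalities,
\eqref{eq:guard} at \(P\) is at most its lower limit along \(P_l\). The mean sample size
of the core and the probability of using the reserve procedure converge as well.

By continuity of the functionals, there is therefore \(d_K>0\) such that the following
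holds for all \(d\le d_K\). The guarded procedure satisfies \eqref{eq:valid} under
(A1) and (A2). For \(P\in\mathcal P_{K/2}\), it completes exactly three stages with
probability at least \(1-1/K\), and
\[
0\le EN-n_d-R\le\frac2K+\frac{64v_0}{p^2G}.
\]
The last term may be replaced by \(v_0/(j^2G)\) if \(j\le K\) and
\eqref{eq:nonlattice} holds.

\emph{Letting \(K\) grow.} Take \(d_K\) strictly decreasing to zero. Use the guarded
procedure with index \(K\) for \(d_{K+1}<d\le d_K\), and the reserve procedure for
\(d>d_2\). This proves (a) and (b). Under (A4), for each \(j\), condition
\eqref{eq:nonlattice} holds on a neighborhood of \(P\) for all large \(K\). Letting
\(d\to0\) and then \(j\to\infty\) proves (c).
\end{proof}

\subsection{Optimality of the Second-Order Constant}

The lower bound applies to all procedures, including fully sequential ones. We use a
Bayes comparison in the manner of Woodroofe \cite{wood85,wood86}, with a Lagrange
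multiplier for each tail. The Bayes risk need not be computed, because the core
procedure attains it apart from the known cost of \(\xi\). This is an instance of the
principle that first-order efficiency implies second-order efficiency \cite{pf}.

\begin{theorem}[Local minimax lower bound]\label{thm:lower}
Let \(P_0\) satisfy \textup{(A1)--(A3)}, and let \(\mathcal U\) be a Kolmogorov
neighborhood of \(P_0\). If the procedures \((N_d,\widetilde S_d)\) satisfy
\eqref{eq:valid} on \(\mathcal U\), then
\[
\liminf_{d\to0}\ \sup_{P\in\mathcal U}\{E_PN_d-n_d(P)\}\ge R(P_0).
\]
\end{theorem}

\begin{proof}
Finitely supported laws are dense and \(R\) is continuous, so we may assume that \(P_0\) has
finite support. Consider the multinomial model on this support. We may censor all
survivors at \(t\), so that nothing further is observed about them. Since \(G>0\), there are
smooth local coordinates \(\theta\) whose first component is \(S\). Let
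\(B\subset\mathcal U\) be a small closed ball in these coordinates, with center \(P_0\) and
radius \(r\). Fix \(K\) with \(B\subset\mathcal P_K\).

Take the prior density \(\pi(\theta)\propto(r^2-|\theta-\theta_0|^2)_+^J\), where
\(J\delta>5\) and \(\delta>0\) is a small constant. We prove
\begin{equation}\label{eq:bayes}
\liminf_{d\to0}\int\{E_\theta N_d-n(\theta)\}\,d\pi\ge\int R\,d\pi,
\qquad n(\theta)=G(\theta)/\sigma^2.
\end{equation}
Letting \(r\to0\) then gives the theorem. We may assume that the integral on the left is
finite.

Let \(B_i\) be the set of points of \(B\) at distance at least \(i\sigma^\delta\) from its
boundary. Then \(\pi(B\setminus B_3)=O(\sigma^5)\), and on \(B_1\) the \(j\)th derivatives of
\(\log\pi\) are \(O(\sigma^{-j\delta})\). In exponents of the form \(C\delta\) below, \(C\) is
an absolute constant.

\emph{Step 1: the loss.} Put \(\lambda_0=1/\{z\varphi(z)\}\) and
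\[
\lambda_\pm(\theta)=\lambda_0\{n(\theta)\pm n(\theta)^{1/2}a(\theta)\mathbf 1_{B_1}(\theta)\}.
\]
The function \(a\), chosen in Step~2, is affine in \(\nabla\log\pi\) with smooth
coefficients. Thus \(\lambda_\pm=\lambda_0n(\theta)\{1+o(1)\}>0\). Define
\[
\mathcal L=N-n(\theta)
+\lambda_+\bigl(\mathbf 1\{\widetilde S-d>S\}-\tfrac\alpha2\bigr)
+\lambda_-\bigl(\mathbf 1\{\widetilde S+d<S\}-\tfrac\alpha2\bigr).
\]
Write \(E_\pi\) for expectation under the prior and the model. Under \eqref{eq:valid}, the
integral on the left of \eqref{eq:bayes} is at least \(E_\pi\mathcal L\).

\emph{Step 2: the posterior loss.} Fix \(0<c_0<C_0\). Suppose that the procedure stops at
\(N=j\in[c_0\sigma^{-2},C_0\sigma^{-2}]\), and that the empirical law
\(\widehat\theta\) of all \(j\) subjects lies in \(B_2\). Put
\[
\widehat n=n(\widehat\theta),\qquad s=j/\widehat n,\qquad
y=\{\widetilde S-S(\widehat\theta)\}/\sigma.
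\]
The posterior does not depend on the stopping rule. It is proportional to
\(\pi(\theta)\exp\{-j\,\mathrm{KL}(\widehat\theta\Vert\theta)\}\), and it gives negligible mass
to \(|\theta-\widehat\theta|>\sigma^{1-\delta}\). Inside this range, expand the
log-likelihood, \(\log\pi\), \(n(\theta)\) and \(a(\theta)\) in
\(w=\sqrt j(\theta-\widehat\theta)\). The leading density is centered normal, with variance
\(G(\widehat\theta)\) in the first coordinate. The first correction is an odd polynomial in
\(w\). Keeping terms through relative order \(1/j\) leaves a relative error
\(O(\sigma^{3-C\delta})\) in \(L^1\). The two error events are half-spaces in \(w\), so
integration gives
\begin{equation}\label{eq:posterior}
E_\pi(\mathcal L\mid\text{data})
=\widehat nf_0(s,y)+\widehat n^{1/2}f_1(s,y;\widehat\theta)+f_2(s,y;\widehat\theta)
+O(\sigma^{1-C\delta}),
\end{equation}
uniformly in \(y\in\mathbb R\), where
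\[
f_0(s,y)=s-1+\lambda_0\bigl\{\Phi(\sqrt s(y-z))+\Phi(\sqrt s(-y-z))-\alpha\bigr\}.
\]
The functions \(f_1,f_2\) and their first two derivatives are \(O(\sigma^{-C\delta})\).

For each \(s\), the function \(f_0\) is strictly increasing in \(|y|\). Also, \(f_0(s,0)\) is
strictly convex, with minimum zero at \(s=1\). With \(e=|s-1|+|y|\), direct differentiation
gives
\[
f_0=y^2+\frac{1+z^2}4(s-1)^2+O(e^3),\qquad f_0\ge c\min(e^2,1).
\]

The reflection \((w,y)\mapsto(-w,-y)\) exchanges the two error events and changes the sign
of every term of relative order \(j^{-1/2}\), including the term in \(a\). So \(f_1\) is odd
in \(y\). The term in \(a\) contributes \(2a(\widehat\theta)/z\) to
\(\partial_yf_1(1,0;\widehat\theta)\), and the rest of this derivative is affine in
\(\nabla\log\pi(\widehat\theta)\) with smooth coefficients. Choose \(a\) so that
\[
\partial_yf_1(1,0;\theta)=-2b_0(\theta),\qquad b_0=\sqrt G\,b.
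\]
With \(\Gamma(\theta)=f_2(1,0;\theta)-b_0(\theta)^2\), equation \eqref{eq:posterior} becomes
\begin{multline}\label{eq:square}
E_\pi(\mathcal L\mid\text{data})
=\Gamma(\widehat\theta)+\{\widehat n^{1/2}y-b_0(\widehat\theta)\}^2
+\frac{1+z^2}4\,\widehat n(s-1)^2\\
+O\bigl\{\sigma^{-2}e^3+\sigma^{-C\delta}(\sigma^{-1}e^2+e+\sigma)\bigr\}.
\end{multline}
Moreover, \(\Gamma(\widehat\theta)=E_\pi\{\Gamma(\theta)\mathbf 1_{B_1}\mid\text{data}\}+o(1)\).
Put \(\Gamma_d=\int_{B_1}\Gamma\,d\pi\).

\emph{Step 3: every procedure has \(E_\pi\mathcal L\ge\Gamma_d-o(1)\).} If
\(e\le\sigma^{3/4}\), the remainder in \eqref{eq:square} is \(o(1)\). If
\(e>\sigma^{3/4}\), use \eqref{eq:posterior} and the bound
\(|f_1|\le C\sigma^{-C\delta}\min(e,1)\). For small \(\delta\), the posterior loss is then at
least \(c\sigma^{-1/2}\), which exceeds \(\sup_{B_1}|\Gamma|\).

It remains to treat the other values of \(N\) and \(\widehat\theta\). For large \(C_0\), stopping
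after \(C_0\sigma^{-2}\) gives \(\mathcal L\ge\sigma^{-2}\). If the procedure stops before
\(j_0=\lceil c_0\sigma^{-2}\rceil\), reveal the observations up to \(j_0\) without charge. By
\eqref{eq:posterior}, the posterior loss is at least
\[
\widehat n\bigl[\lambda_0\{2\Phi(-z\sqrt s)-\alpha\}-1-o(1)\bigr],\qquad s=j_0/\widehat n.
\]
This is at least \(c\sigma^{-2}\) for small \(c_0\), since \(1-\alpha>2z\varphi(z)\). Finally,
the probability that the empirical law leaves \(B_2\) at some time \(j\ge j_0\) is
\(O(\sigma^5)\), and always \(\mathcal L\ge-C\sigma^{-2}\). Taking expectations proves the
claim.

\emph{Step 4: \(\Gamma_d=\int R\,d\pi+o(1)\).} We evaluate \(E_\pi\mathcal L\) for the core
procedure in two ways. In Theorem~\ref{thm:core}, the extra \(1/K\) subjects cancel against
the two tail terms, so
\[
E_\pi\mathcal L=\int R\,d\pi+E_\pi\tau+o(1).
\]
On the other hand, in this fixed multinomial model, \eqref{eq:sizes} gives
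\[
\widehat\theta-Q=\frac1N\sum\nolimits'(\delta_{Z_i}-Q)=o_q(\eps)
\]
as signed measures. Consequently,
\[
N-\widehat n=o_q(\sqrt n),\qquad
\bar S=S(\widehat\theta)+\sigma^2b(\widehat\theta)+o_q(\eps^2).
\]
In \eqref{eq:square}, the first square therefore has mean \(E_\pi\tau+o(1)\), coming from
\(\xi\). The second square has mean \(o(1)\). So has the remainder, because \(e=O(\eps)\) in
\(L^4\). Thus \(E_\pi\mathcal L=\Gamma_d+E_\pi\tau+o(1)\). Comparing the two expressions proves
the claim, and Steps~1 and~3 give \eqref{eq:bayes}.
\end{proof}

\begin{corollary}[The minimal expected sample size]
Let \(P_0\) satisfy \textup{(A1)--(A4)}. With the infimum taken over all procedures that
satisfy \eqref{eq:valid} under \textup{(A1)} and \textup{(A2)},
\[
\lim_{r\to0}\ \liminf_{d\to0}\ \inf\ \sup_{\|P-P_0\|<r}\{E_PN-n_d(P)\}=R(P_0).
\]
The same holds with \(\limsup\) in place of \(\liminf\). One family of procedures attains
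this value at all such \(P_0\).
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper}(c) and~\ref{thm:lower}.
\end{proof}

\section{Discussion}

Guaranteed coverage under unknown censoring changes the required sample size by a bounded
number of subjects. Formula \eqref{eq:R} gives the fluctuations of Greenwood's estimator a
direct meaning. With the other terms held fixed, each unit of relative variance
\(v_G/G^2\) costs \((3z^2+5)/6\) subjects, about \(2.75\) at the \(95\%\) level, while
correlation with the Kaplan--Meier estimator lowers the cost. Three stages suffice in the
limit, so monitoring after every subject cannot improve the local minimax constant under
(A4).

The results have several limits. The procedure is randomized, and the outcomes of one
stage, up to time \(t\), must be known before the next is planned. The thresholds \(d_K\) are
shown to exist but are not evaluated. Theorem~\ref{thm:upper} thus identifies what is
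attainable, and does not yet give a calibrated rule for a moderate value of \(d\).

In the lattice case, which includes uncensored data, the excess is bounded and \(R\) is a
lower bound, but we have not found the sharp constant. The lower bound uses both one-sided
constraints, and we make no optimality claim for intervals that control only the total error.
All statements concern one fixed time \(t\).

\appendix
\section{Technical Proof of the Taylor Remainder Bound}\label{app:taylor}

We count singleton indices, as in \cite[Appendix~A]{rod}. Since the kernel now depends on
the sample, we also resample in its base point, as in \cite{cst}.

The remainder in Lemma~\ref{lem:taylor}(a) is an integral over \(s\in[0,1]\) of
\(\Theta^{(j)}_{P+s\zeta}(\zeta,\dots,\zeta)\) against a bounded weight, where
\(\zeta=Q-P\). For even \(q\), put \(a=jq\). The \(q\)th power of this integrand is
\[
m^{-a}\sum_{i_1,\dots,i_a}H_{P+s\zeta}(\delta_{Z_{i_1}}-P,\dots,\delta_{Z_{i_a}}-P),
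\]
where \(H\) is multilinear and has bounded derivatives in its base point.

Suppose that exactly \(l\) indices occur once in a given term. If one of the corresponding
observations is replaced by an independent copy in the base point only, the term has mean
zero. Its original mean is therefore unchanged when we take the \(l\)-fold difference formed
by these replacements. Each replacement moves the base point by \(O(1/m)\) in total variation,
so the difference is \(O(m^{-l})\). There are \(O(m^{(a+l)/2})\) such terms. The \(q\)th moment is
thus \(O(m^{-a/2})\), which proves (a).

For (b), expand to degree three. The linear term has mean zero, the quadratic term has mean
\(\tr\Theta''/(2m)\), and the cubic term has mean \(O(m^{-2})\). Part (a) bounds the remainder.
Part (c) follows from (b) and the bounded differences inequality, since one observation
changes \(\Theta(Q)\) by \(O(1/m)\).\qed

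\section{Closed Forms and Consistency Checks}\label{app:closed}

Suppose that \(T\) has hazard \(\lambda\), and write \(y(s)=\Pr(X\ge s)\),
\(h(s)=\int_0^s\lambda/y\) and \(J(s)=\int_0^s\lambda/y^2\), with \(h=h(t)\). Then
\[
P\psi_P^3=S^3\{\tfrac32h^2-J(t)\},\qquad
P\psi_P^4=S^4\Bigl\{2h^3-4\int_0^th(s)\,dJ(s)+\int_0^t\frac\lambda{y^3}\Bigr\}.
\]
The first expression is the covariance \(c_{SG}\) obtained from the formulas of \cite{rod}.
After an integration by parts, the second, minus \(G^2\), is the variance \(v_G\) found there.

If \(T\) and \(C\) are exponential with the same rate, then \(dh^c=dh\) and
\(h=(S^{-2}-1)/2\). We obtain
\[
v=\frac1h+\frac{2h}3-1,\qquad \gamma^2=\frac{(1-h/2)^2}h,\qquad
w_1=\frac h2,\qquad w_2=\frac h3,
\]
and therefore
\[
R=\frac{z^2+5}{18h}-\frac{5z^2+13}9-\frac{(4z^2+3)h}{36}.
\]
For \(\alpha=0.05\), this is about \(0.55\) at \(S=0.9\) and \(-4.02\) at \(S=0.5\).

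As a check on the censoring terms, let each subject be lost before follow-up begins,
independently, with probability \(1-\rho\). Such subjects carry no information, so by Wald's
identity every expected sample size should be divided by \(\rho\). The coefficients change to
\[
v'=\frac{v+1}\rho-1,\qquad \gamma'^2=\frac{\gamma^2}\rho,\qquad w_j'=\frac{w_j+1}\rho-1,
\]
and \eqref{eq:R} indeed gives \(R'=R/\rho\).

Finally, formally inserting the values for a normal mean, \(v=2\) and
\(\gamma=w_1=w_2=0\), gives \(R=(1+z^2)/2\). This is the mean excess at which the second-order
coverage error vanishes in the normal-theory expansion of \cite{wood77}.

\end{document}
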